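\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ini}{\mathrm{in}}

\title{On the interior-point complexity of ensemble Kalman inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman inversion (EKI) can be combined with a $\log$-barrier in order to
respect convex inequality constraints. The published analysis of this approach
concerns continuous time and a fixed penalty parameter, and the system becomes
stiff as that parameter grows. We show that the ensemble itself can remove the
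stiffness. We construct an explicit EKI iteration in which each of the $m$
constraints receives a weight read off from the ensemble covariance. For nonlinear
forward maps with a strongly convex potential and for general smooth convex
constraints, all $J$ particles stay strictly feasible and converge geometrically to
the exact constrained minimiser in the ensemble subspace. After a start-up phase
that does not depend on the accuracy, each digit costs $O(\sqrt J\log(mJ))$
iterations. The constant depends only on how the Hessian compares with its
Gauss--Newton approximation. For linear forward maps and quadratic constraints, the
conditioning of the problem enters the total count only through a logarithm. Thus
EKI attains the iteration count of Lewis-weight interior-point methods without
derivatives of the forward map, projections, line searches or Newton systems.
\end{abstract}

\section{Introduction}

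Ensemble Kalman inversion (EKI) \cite{ILS,SS} fits a model to data by moving an
ensemble of parameters, with empirical covariances in place of derivatives. Its
cost is measured in rounds of parallel forward solves. When the parameters are
subject to inequality constraints, the forward model may be meaningless outside the
feasible set. One would therefore like to know how many rounds are needed to solve
the constrained problem if every particle has to remain feasible.

Hanu and Weissmann \cite{HW} proposed to precondition the gradient of a
$\log$-barrier by the ensemble covariance. For a fixed penalty parameter $\tau$
they prove that the ensemble mean of the continuous-time system remains feasible
and approaches the minimiser of the penalised problem at an algebraic rate. That
minimiser is suboptimal by up to $m/\tau$, where $m$ is the number of constraints.
They also report that large $\tau$ makes the system stiff, and they test an
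increasing $\tau$ numerically. Feasibility of the individual particles and the cost
of reaching the true optimum are not analysed there.

In this paper we modify their system so that its explicit Euler discretisation is
an interior-point method. The ensemble covariance tracks the inverse Hessian of a
weighted barrier problem, and the same covariance determines the weights. The
penalty parameter can then grow geometrically, by a factor that depends on $m$ only
through $\log m$.

\subsection{Literature overview}

Tikhonov regularised EKI was introduced in \cite{CST}, and its approximate gradient
structure for nonlinear maps was quantified in \cite{W22}. Constraints have been
imposed through quadratic programs \cite{Albers,HV}, exterior penalties \cite{CTV},
and projections or barriers \cite{CSW,HW}. The convergence theorems in
\cite{CSW,HW} are in continuous time with a fixed barrier. The explicit subgradient
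scheme of \cite{W26} is shown to converge for linear maps and uniformly bounded
subgradients, an assumption that excludes hard constraints.

Without constraints, growing time steps are studied in \cite{CT}. Inflation is
known to give exponential convergence for linear problems, at a rate independent of
the conditioning \cite{HHRS,Che}. Irwin and Reich \cite{IR} observe that an inflated
ensemble with a small scale parameter realises an inversion-free Newton method. Our
inflation term and scale parameter are of their form.

Path-following with the $\log$-barrier needs $O(\sqrt m)$ Newton steps per digit for
linear and convex quadratic constraints \cite{Ren,NN}. Building on Vaidya's
volumetric barrier \cite{Vaidya}, Lee and Sidford \cite{LS} reduced this to
$\sqrt n\,\mathrm{polylog}(m)$ for linear programs in $n$ variables by weighting the
constraints with Lewis weights \cite{Lewis}. Song and Zhang \cite{SZ} extend their
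barrier to semidefinite constraints. The idea of using Lewis weights of order
$\log m$ comes from \cite{LS}, and we make no claim to the $\sqrt n$ count for
Newton-type methods. Those methods use explicit derivatives and linear solves, and
they need a subroutine for the weights, see \cite{FLPS}. Vladu \cite{Vladu} replaces
the Hessian of a self-concordant barrier by a preconditioner learned from gradient
queries. We are not aware of an earlier interior-point complexity bound for an
ensemble Kalman method.

\subsection{Preliminaries}

We wish to recover $u\in\R^d$ from $y=G(u)+\xi\in\R^K$, where
$\xi\sim\mathcal N(0,\Gamma)$. For a positive definite matrix $\Sigma$ let
$\|v\|_\Sigma^2=\ip{v}{\Sigma^{-1}v}$. Given $\lambda\ge0$ and positive definite
$\Gamma$ and $C_0$, the regularised potential is
\[
 \Phi(u)=\frac12\|G(u)-y\|_\Gamma^2+\frac\lambda2\|u\|_{C_0}^2=\frac12|R(u)|^2,
 \qquad
 R(u)=\begin{pmatrix}\Gamma^{-1/2}(G(u)-y)\\ \sqrt\lambda\,C_0^{-1/2}u\end{pmatrix}.
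\]
Here $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm,
$\|\cdot\|_F$ the Frobenius norm and $\ip\cdot\cdot$ the Frobenius inner product.
Pairs $p=(v,S)$ of a vector and a symmetric matrix form a Euclidean space with
$|p|^2=|v|^2+\|S\|_F^2$. We put $\|v\|_*=\sqrt\lambda\|v\|_{C_0}$, so that
$\|v\|_*\le|DR(u)v|$. Finally, $X\lesssim Y$ means that $X$ is at most an absolute
constant times $Y$.

\subsection{Inverse problem under constraints}

Let $\Omega=\{u:h_i(u)\le0,\ i=1,\dots,m\}$ and $B_i=-\log(-h_i)$. We are given
$J=n+1\ge2$ affinely independent points $u_\ini^{(j)}$ with mean $\bar u_\ini$,
empirical covariance $C_\ini$ and affine hull $\mathcal S=\bar u_\ini+\mathcal V$. As
usual for EKI, the problem to be solved is
\begin{equation}\label{eq:problem}
 \min_{u\in\Omega\cap\mathcal S}\Phi(u).
\end{equation}
For $J=d+1$ this is the full problem.

\begin{assumption}\label{ass:con}
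The functions $h_i$ are convex and $C^3$, the set $\Omega\cap\mathcal S$ is bounded,
and $h_i(\bar u_\ini)<0$ for all $i$. The map $G$ is $C^2$ on a neighbourhood of
$\Omega\cap\mathcal S$ in $\mathcal S$.
\end{assumption}

Let $u_*$ be a minimiser of \eqref{eq:problem}. After rescaling $\Gamma$ and
$\lambda$ we may assume that
\begin{equation}\label{eq:norm}
 0\le\Phi\le1\quad\text{on }\Omega\cap\mathcal S,
\end{equation}
so that all accuracies are relative ones.

\begin{assumption}\label{ass:pot}
There are $0<\mu\le1\le L$ and $\beta\ge0$ such that, for all
$u\in\Omega\cap\mathcal S$, all $v,e\in\mathcal V$ and all $i$,
\begin{gather}
 \mu|DR(u)v|^2\le D^2\Phi(u)[v,v]\le L|DR(u)v|^2,\label{eq:GN}\\
 \|D^2G(u)[v,e]\|_\Gamma\le\beta\|v\|_*\|e\|_*,\qquad
 |D^3h_i(u)[v,e,e]|\le\beta\,|h_i(\bar u_\ini)|\,\|v\|_*\|e\|_*^2.\label{eq:beta}
\end{gather}
\end{assumption}

\begin{remark}\label{rem:ass}
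If $\lambda>0$ and $\Phi$ is strongly convex, as in \cite{HW}, then
Assumption~\ref{ass:pot} follows from Assumption~\ref{ass:con} by compactness. The
ratio $L/\mu$ measures the nonlinearity of $G$ and not its conditioning. If $G$ is
affine and the $h_i$ are affine or quadratic, we can take $\mu=L=1$ and $\beta=0$,
even for $\lambda=0$.
\end{remark}

To describe the scale of the given points, we fix a number $\zeta\ge2$ such that
\begin{equation}\label{eq:zeta}
 \max\Big\{\|u-\bar u_\ini\|_{C_\ini}^2,\
 \tr\big(DR(\bar u_\ini)C_\ini DR(\bar u_\ini)^T\big),\
 \tr\big(C_\ini\nabla^2B_i(\bar u_\ini)\big)\Big\}\le\zeta^2
\end{equation}
for all $u\in\Omega\cap\mathcal S$ and all $i$. The inverse of $C_\ini$ is always
taken on $\mathcal V$. Only $\log\zeta$ will enter the iteration count.

\subsection{Our contribution}

The main result is Theorem~\ref{thm:main}. It concerns a fully discrete iteration
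with $J$ forward solves per step and a schedule fixed in advance.
\begin{itemize}
\item Every particle is strictly feasible at every step, so $G$ is never evaluated
outside $\Omega$.
\item After a start-up phase independent of $\varepsilon$, the constrained problem
\eqref{eq:problem} is solved to accuracy $\varepsilon$ in
$O\big(\mu^{-2}(L+\log(mJ))\sqrt J\,\log(1/\varepsilon)\big)$ steps.
\item For affine $G$ and affine or quadratic constraints, the total number of steps is
$O\big(\sqrt J\log(mJ)\log(J\zeta/\varepsilon)\big)$ with an absolute constant.
\end{itemize}
The key step is to treat the mean and the covariance as a single unknown. Their
joint dynamics turns out to have condition number $O((L+\log(mJ))/\mu)$ in the
metric of the ensemble, uniformly in the penalty parameter
(Lemmas~\ref{lem:single} and~\ref{lem:lin}). Hence one Euler step corrects the
iterate, the preconditioner and the weights together.

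Section~\ref{sec:eki} defines the scheme. Section~\ref{sec:collapse} treats the
covariance and feasibility, and Section~\ref{sec:conv} proves convergence. Examples
and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\section{Ensemble Kalman inversion}\label{sec:eki}

For an ensemble $(u^{(j)})_{j=1}^J$ with mean $\bar u$ we write
\[
 e^{(j)}=u^{(j)}-\bar u,\qquad
 \widehat C=\frac1J\sum_{j=1}^Je^{(j)}(e^{(j)})^T,\qquad
 \widehat C^{u,G}=\frac1J\sum_{j=1}^Je^{(j)}G(u^{(j)})^T .
\]

\subsection{EKI with a fixed barrier}

Apart from an inflation term, the system analysed in \cite{HW} is
\begin{equation}\label{eq:HW}
 \frac{\mathrm du^{(j)}}{\mathrm dt}
 =-\widehat C^{u,G}\Gamma^{-1}(G(u^{(j)})-y)-\lambda\widehat CC_0^{-1}u^{(j)}
 -\frac1\tau\widehat C\sum_{i=1}^m\nabla B_i(\bar u).
\end{equation}
All particles feel the same barrier force, so it cancels from the equation for
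$\widehat C$. This is a source of stiffness. Take $d=2$, $G=\mathrm{Id}$, $\Gamma=I$,
$\lambda=0$, $y=(-1,0)$, $h_1(u)=-u_1$ and an isotropic ensemble. Then $\widehat C$
stays a multiple of $I$, and an Euler step for $\bar u$ is a plain gradient step for
$\Phi+B_1/\tau$. At the minimiser, the Hessian of this function has one eigenvalue
equal to $1$ and one larger than $\tau$. A linearly stable step therefore multiplies
$\bar u_2$ by at least $1-2/\tau$, while the bias forces $\tau$ to be of order
$1/\varepsilon$.

\subsection{EKI with an ensemble-weighted barrier}

Fix a scale $\alpha>0$ and an integer $q\ge2$, and let $P=\widehat C/\alpha$. With
$h_i$, $B_i$ and their derivatives evaluated at $\bar u$, we define
\begin{equation}\label{eq:force}
 \rho_i=\tr(P\nabla^2B_i),\qquad
 F^{(j)}=\sum_{i=1}^m\rho_i^{\,q}\Big[\nabla^2B_i\,\big(e^{(j)}+P\nabla B_i\big)
 +\frac{\tr(P\nabla^2h_i)}{2|h_i|}\nabla B_i\Big].
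\end{equation}
The iteration is
\begin{equation}\label{eq:scheme}
\begin{split}
 u^{(j)}_{k+1}=u^{(j)}_k+\eta e_k^{(j)}
 &-\frac{\eta\tau_k}{\alpha}\Big[\widehat C^{u,G}_k\Gamma^{-1}(G(u_k^{(j)})-y)
   +\lambda\widehat C_kC_0^{-1}u_k^{(j)}\Big]\\
 &-\frac\eta\alpha\,\widehat C_k\Big[F_k^{(j)}
   +\theta_kC_\ini^{-1}(u_k^{(j)}-\bar u_\ini)\Big].
\end{split}
\end{equation}
This is an Euler step of length $\eta\tau_k/\alpha$ for \eqref{eq:HW} with three
changes. The barrier is weighted and acts on the deviations $e^{(j)}$. The term
$\eta e_k^{(j)}$ is a multiplicative inflation. The term with $\theta_k$ uses the given
points as a prior that fades during the start-up phase, in the role of the auxiliary
path of \cite{NN}.

\begin{remark}
For affine constraints, $\rho_i$ is the ensemble variance of $h_i$ divided by
$\alpha h_i(\bar u)^2$, and
\[
 \widehat CF^{(j)}=\sum_{i=1}^m\rho_i^{\,q}
 \Big(\rho_i+\frac{h_i(u^{(j)})-h_i(\bar u)}{|h_i(\bar u)|}\Big)
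 \frac{\widehat C^{u,h_i}}{|h_i(\bar u)|}.
\]
The scheme then uses only values of $G$ and $h_i$ at the particles. For curved
constraints it uses two derivatives of $h_i$. It never uses a derivative of $G$.
\end{remark}

\subsection{Covariance inflation and penalty schedule}

Let $c\in(0,\frac12]$ be a small absolute constant. We set
\begin{equation}\label{eq:par}
\begin{gathered}
 q=\lceil\log_2(2mJ)\rceil,\qquad \eta=\frac1{25(q+L)},\qquad
 \gamma=\frac{c\eta\mu^2}{\sqrt n},\qquad \chi=\frac{1+q\sqrt n\,\beta}{c\mu^2},\\
 \tau_0=n\chi^2,\qquad \sigma=\frac{c\mu}{\zeta\tau_0},\qquad \theta_0=\sigma^{-2},\qquad
 k_0=\Big\lceil\frac{2\chi}{\gamma}\log\frac\zeta\sigma\Big\rceil,
\end{gathered}
\end{equation}
and take any $\alpha>0$ with
\begin{equation}\label{eq:alpha}
 16\alpha n\le1,\qquad n\beta\sqrt\alpha\le c\eta\mu^2 .
\end{equation}
The initial ensemble and the schedule are
\begin{equation}\label{eq:sched}
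 u_0^{(j)}=\bar u_\ini+\sigma\sqrt\alpha\,(u_\ini^{(j)}-\bar u_\ini),\qquad
 (\tau_{k+1},\theta_{k+1})=
 \begin{cases}(\tau_k,\,(1-\gamma/\chi)\theta_k),&k<k_0,\\
 ((1+\gamma)\tau_k,\,\theta_k),&k\ge k_0.\end{cases}
\end{equation}
No parameter depends on the target accuracy. We will often use that
\begin{equation}\label{eq:large}
 \sqrt n+qn\beta\le c\mu^2\sqrt\tau\qquad\text{for all }\tau\ge\tau_0 .
\end{equation}
From now on Assumptions~\ref{ass:con} and~\ref{ass:pot} are in force, and all
statements hold for $c$ below an absolute threshold. In the proofs, the constants
hidden in $\lesssim$ do not depend on $c$.

\subsection{Subspace property}

Choose $E_\ini\in\R^{d\times n}$ with $E_\ini E_\ini^T=C_\ini$, and write points of
$\mathcal S$ as $\bar u_\ini+E_\ini x$. We regard $\Phi$, $R$, $h_i$ and $\|\cdot\|_*$
as defined on $\R^n$, and write $\Omega$ for the feasible set in these coordinates.
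By \eqref{eq:norm} and \eqref{eq:zeta},
\begin{equation}\label{eq:bounds}
 |R(x)|\le\sqrt2,\qquad \|x-x'\|_*\le3,\qquad |x|\le\zeta\qquad(x,x'\in\Omega).
\end{equation}
The coordinates $z_j$ of $u_\ini^{(j)}$ have mean $0$ and covariance $I$. The square
matrix with columns $J^{-1/2}(1,z_j)$ is therefore orthogonal, which gives $|z_j|^2=n$.

A \emph{state} is a pair $(x,E)$ with $h_i(x)<0$ for all $i$ and
$E\in\R^{n\times n}$ invertible. It represents the ensemble
$x^{(j)}=x+\sqrt\alpha Ez_j$, for which $P=EE^T$. With a state and parameters
$\tau,\theta$ we associate
\begin{gather*}
 b_i=\frac{E^T\nabla h_i(x)}{|h_i(x)|},\qquad
 Q_i=\frac{E^T\nabla^2h_i(x)E}{|h_i(x)|},\qquad
 H_i=b_ib_i^T+Q_i=E^T\nabla^2B_i(x)E,\\
 \rho_i=\tr H_i,\qquad w_i=\rho_i^{\,q},\qquad \nu_i=\rho_i^{\,q+1},\qquad
 \psi_i=H_ib_i+\tfrac12(\tr Q_i)b_i,\\
 f=\tau\Phi+\tfrac\theta2|\cdot|^2,\qquad A=DR(x)E,\qquad N=\tau A^TA+\theta E^TE,
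\end{gather*}
and the \emph{residual} $g=(g_1,g_2)$ given by
\begin{equation}\label{eq:g}
 g_1=\tau A^TR(x)+\theta E^Tx+\sum_iw_i\psi_i,\qquad
 g_2=\tau A^TA+\theta E^TE+\sum_iw_iH_i-I .
\end{equation}
The first two terms of $g_1$ add up to $E^T\nabla f(x)$. If the particles are
feasible, we obtain $\hat g$ from \eqref{eq:g} by replacing $R(x)$ and $A$ with
\[
 \bar R=\frac1J\sum_jR(x^{(j)}),\qquad
 \hat A=\frac1{J\sqrt\alpha}\sum_jR(x^{(j)})z_j^T .
\]

\begin{lemma}[subspace property]\label{lem:sub}
If the ensemble of the state $(x,E)$ is feasible, then one step of
\eqref{eq:scheme} maps it to the ensemble $x^++\sqrt\alpha E^+z_j$ in $\mathcal S$,
where
\[
 x^+=x-\eta E\hat g_1,\qquad E^+=E(I-\eta\hat g_2).
\]
\end{lemma}

\begin{proof}
Every increment in \eqref{eq:scheme} is a linear combination of the $e^{(j)}$, so we
can compute in coordinates. Values at $n+1$ affinely independent points can be
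interpolated by an affine map. Hence $R(x^{(j)})=\bar R+\sqrt\alpha\hat Az_j$, and the
first bracket in \eqref{eq:scheme} equals
\[
 \frac1J\sum_le^{(l)}\ip{R(x^{(l)})}{R(x^{(j)})}
 =\alpha E\hat A^T(\bar R+\sqrt\alpha\hat Az_j).
\]
The second bracket, multiplied by $\widehat C=\alpha EE^T$, equals
\[
 \alpha E\Big[\sum_iw_i(\psi_i+\sqrt\alpha H_iz_j)+\theta E^T(x+\sqrt\alpha Ez_j)\Big].
\]
The increment of particle $j$ is thus $-\eta E(\hat g_1+\sqrt\alpha\,\hat g_2z_j)$.
\end{proof}

\begin{remark}
For $N=0$ and affine constraints, the equation $g_2=0$ says that the $\nu_i$ are the
$\ell_{2q+2}$ Lewis weights of the vectors $\nabla B_i(x)$, as in \cite{LS}. For
frozen $x$ and $w_i$ and affine $G$, the update of $E$ is a damped Newton--Schulz
iteration \cite{Higham}. We do not use results about either.
\end{remark}

\section{Ensemble collapse and well-posedness}\label{sec:collapse}

Put $\delta=\mu/256$. We call a state \emph{central} for the parameters
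$(\tau,\theta)$ if $\tau\ge\tau_0$, $\theta\ge0$ and $|g|\le2\delta$. This section
collects the consequences of centrality. In Section~\ref{sec:conv} we show that the
scheme preserves it.

\begin{lemma}[lower and upper bounds]\label{lem:basic}
Let $M=N+\sum_i\nu_iH_i$. A central state satisfies
\begin{gather}
 \tfrac34I\preceq N+\sum_iw_iH_i\preceq\tfrac54I,\qquad
 \tfrac14I\preceq M\preceq\tfrac52I,\label{eq:M}\\
 \sum_i\nu_i\le\tfrac54n,\qquad \max_i\rho_i\le2,\qquad
 \Big|\sum_iw_i\psi_i\Big|\le3\sqrt n,\label{eq:weights}\\
 \|Ev\|_*\le|Av|\le\sqrt{2/\tau}\,|v|\qquad(v\in\R^n).\label{eq:spread}
\end{gather}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:M} holds because $\|g_2\|\le\frac14$. It implies
\eqref{eq:spread}, and taking traces gives $\sum_i\nu_i\le\frac54n$. Since
$\frac54n\le2^q$, we get $\rho_i\le2$ and hence $M\preceq\frac52I$. The indices with
$\rho_i<\frac12$ contribute at most $m2^{-q-1}I\preceq\frac18I$ to $\sum_iw_iH_i$. All
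others have $\nu_i\ge w_i/2$. Therefore
$M\succeq\frac12(\frac34-\frac18)I\succeq\frac14I$.

We have $\ip{b_i}{H_ib_i}\le\rho_i^2$ and $\ip{b_i}v^2\le\ip v{H_iv}$, so that
\begin{equation}\label{eq:psi}
 |\ip{\psi_i}v|\le\tfrac32\rho_i\ip v{H_iv}^{1/2}.
\end{equation}
By the Cauchy--Schwarz inequality,
$\sum_iw_i|\ip{\psi_i}v|\le\frac32(\sum_i\nu_i)^{1/2}\ip v{Mv}^{1/2}\le3\sqrt n|v|$.
\end{proof}

The first bound in \eqref{eq:M} determines the collapse in every direction. Up to
the factors $\frac34$ and $\frac54$, the covariance equals
$\alpha\big(\tau DR^TDR+\theta I+\sum_iw_i\nabla^2B_i\big)^{-1}$.

The next result replaces the usual bias $m/\tau$ of the $\log$-barrier by
$O(n/\tau)$. It also bounds the approximate Lagrange multipliers. Its proof is in
Appendix~\ref{app}.

\begin{proposition}[multipliers and optimality gap]\label{prop:gap}
Let $\kappa_i=h_i(0)/h_i(x)$. A central state satisfies
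\[
 \max_i\kappa_i\lesssim\tau,\qquad \sum_iw_i\kappa_i\lesssim\tau,\qquad
 f(x)-\min_\Omega f\lesssim n .
\]
\end{proposition}

\begin{proposition}[feasibility]\label{prop:feas}
If $(x,E)$ is central and $|v|\le\frac14$, then $h_i(x+Ev)\le\frac12h_i(x)<0$ for all
$i$. In particular, all particles are strictly feasible.
\end{proposition}

\begin{proof}
Suppose first that $x+Ev\in\Omega$. Taylor's formula, \eqref{eq:beta} and
Lemma~\ref{lem:basic} give
\[
 \frac{h_i(x+Ev)}{|h_i(x)|}
 \le-1+\ip{b_i}v+\frac12\ip v{Q_iv}+\frac{\beta\kappa_i}6\|Ev\|_*^3
 \le-1+\frac{\sqrt2}4+\frac1{16}+\beta\kappa_i\tau^{-3/2}.
\]
The last term is $\lesssim\beta/\sqrt\tau\le c$ by Proposition~\ref{prop:gap} and
\eqref{eq:large}. For small $c$ the right-hand side is therefore at most $-\frac12$.
For general $v$, this estimate shows that the segment from $x$ to $x+Ev$ has no first
point on $\partial\Omega$, so it lies in $\Omega$. The particles correspond to
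$v=\sqrt\alpha z_j$, and $|v|=\sqrt{\alpha n}\le\frac14$.
\end{proof}

\section{Gradient flow structure and convergence analysis}\label{sec:conv}

We first show that a fixed scale $\alpha$ controls the error of the derivative-free
approximation for all $\tau$, however anisotropic the ensemble becomes.

\begin{lemma}[gradient approximation]\label{lem:approx}
A central state satisfies $|\hat g-g|\le\eta\delta^2$.
\end{lemma}

\begin{proof}
The particles are feasible by Proposition~\ref{prop:feas}. By \eqref{eq:beta} and
\eqref{eq:spread}, the remainders $r_j=R(x^{(j)})-R(x)-\sqrt\alpha Az_j$ satisfy
$|r_j|\le\beta\alpha n/\tau$. We have $\bar R-R(x)=J^{-1}\sum_jr_j$ and
$\hat A-A=(J\sqrt\alpha)^{-1}\sum_jr_jz_j^T$. As the $z_j$ have covariance $I$,
Bessel's inequality yields
\[
 \max\big\{|\bar R-R(x)|,\ \|\hat A-A\|_F\big\}\le n\beta\sqrt\alpha/\tau .
\]
Moreover $|\bar R|$, $\|A\|$ and $\|\hat A\|$ are $\lesssim1$, and
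\[
 \hat g_1-g_1=\tau(\hat A-A)^T\bar R+\tau A^T(\bar R-R(x)),\qquad
 \hat g_2-g_2=\tau(\hat A-A)^T\hat A+\tau A^T(\hat A-A).
\]
Hence $|\hat g-g|\lesssim n\beta\sqrt\alpha\le c\eta\mu^2$ by \eqref{eq:alpha}, which
proves the claim for small $c$.
\end{proof}

Next we differentiate the residual. We say that a curve of states has
\emph{velocity} $p=(v,S)$, with $S$ symmetric, if $\dot x=Ev$ and $\dot E=ES$. Along
such a curve,
\begin{equation}\label{eq:var}
 \dot b_i=Sb_i+Q_iv+\ip{b_i}vb_i,\qquad
 \dot Q_i=SQ_i+Q_iS+\ip{b_i}vQ_i+\Delta_i,
\end{equation}
where $\Delta_i=E^TD^3h_i(x)[Ev]E/|h_i(x)|$. The following algebraic lemma treats one
constraint without the term $\Delta_i$, and we drop the index. The particular form
of $\psi$, and hence of \eqref{eq:force}, is what makes the operator in it
self-adjoint.

\begin{lemma}[one constraint]\label{lem:single}
Let $b\in\R^n$ and $Q\succeq0$ vary according to \eqref{eq:var} with $\Delta=0$. Put
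\[
 \ell(p)=\ip\psi v+\ip HS,\qquad \mathcal N(p)=\rho\ip v{Hv}+\tr(SHS).
\]
Then $\dot\rho=2\ell(p)$ and $\ell(p)^2\le\frac{13}4\rho\,\mathcal N(p)$. Moreover,
$(\dot\psi-S\psi,\dot H)=\mathcal Kp$ for a self-adjoint operator $\mathcal K$ with
\[
 \tfrac18\mathcal N(p)\le\ip p{\mathcal Kp}\le7\mathcal N(p).
\]
\end{lemma}

\begin{proof}
Let $a=\ip bv$ and $T=\tr Q$, so that $\psi=(|b|^2+T/2)b+Qb$. The product rule gives
\[
 \dot H=SH+HS+\mathcal Dv,\qquad \dot\psi=S\psi+Wv+\mathcal D^*S,
\]
where
\begin{align*}
 \mathcal Dv&=Qvb^T+bv^TQ+a(2bb^T+Q),\\
 \mathcal D^*S&=2QSb+\big(2\ip b{Sb}+\ip QS\big)b,\\
 W&=2(Qbb^T+bb^TQ)+(3|b|^2+T)bb^T+(|b|^2+T/2)Q+Q^2 .
\end{align*}
The matrix $W$ is symmetric and $\mathcal D^*$ is the adjoint of $\mathcal D$, so
$\mathcal K$ is self-adjoint. Taking the trace of $\dot H$ gives $\dot\rho=2\ell(p)$.
The bound on $\ell$ follows from \eqref{eq:psi}, from $\ip HS^2\le\rho\tr(SHS)$ and
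from the Cauchy--Schwarz inequality.

Let $e$ run through an orthonormal eigenbasis of $S$. For $Se=se$ write
\[
 t=a+s,\qquad b_e=\ip be,\qquad Q_e=\ip e{Qe},\qquad Q_v=\ip v{Qv},\qquad Y=\ip e{Qv}.
\]
Expanding $\ip p{\mathcal Kp}=\ip v{Wv}+2\ip S{\mathcal Dv}+2\tr(SHS)$ in this basis,
we find $\ip p{\mathcal Kp}=\sum_eK_e$ and $\mathcal N(p)=\sum_eN_e$ with
\begin{align*}
 K_e&=Y^2+4b_eYt+b_e^2(Q_v+a^2+2t^2)+Q_e\big(\tfrac12Q_v+t^2+s^2\big),\\
 N_e&=(b_e^2+Q_e)(Q_v+a^2+s^2).
\end{align*}
Since $Y^2\le Q_eQ_v$, we have
\begin{equation}\label{eq:cross}
 2|b_eYt|\le b_e^2Q_v+Q_et^2 .
\end{equation}
Together with $t^2\le2a^2+2s^2$ this gives $K_e\le7N_e$. For the lower bound we split
the coefficient $4$ of the cross term into $\frac52+\frac32$. We use
$\frac52|b_eYt|\le Y^2+\frac{25}{16}b_e^2t^2$ for the first part and \eqref{eq:cross}
for the second. This leaves
\[
 K_e\ge b_e^2\big(\tfrac14Q_v+a^2+\tfrac7{16}t^2\big)
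 +Q_e\big(\tfrac12Q_v+\tfrac14t^2+s^2\big)\ge\tfrac18N_e,
\]
where the last step uses $a^2+s^2\le2t^2+3\min\{a^2,s^2\}$.
\end{proof}

\begin{lemma}[uniform conditioning]\label{lem:lin}
Fix $(\tau,\theta)$, and let a curve pass through a central state with velocity
$p=(v,S)$. At that state,
\[
 \dot g=\mathcal Hp+r,\qquad |r|\le3\delta|p|,
\]
where $\mathcal H$ is self-adjoint, depends continuously on the state, and has its
spectrum in $[8\delta,1/\eta]$.
\end{lemma}

\begin{proof}
The derivative of $E^T\nabla f$ is $SE^T\nabla f+E^T\nabla^2f\,Ev$. With
$A'=D^2R(x)[Ev,E\,\cdot\,]$, the derivative of $N$ is
$SN+NS+\tau(A'^TA+A^TA')$. By \eqref{eq:var} and Lemma~\ref{lem:single}, we get
$\dot g=\mathcal Hp+r$ with
\begin{align*}
 \mathcal Hp&=\big(E^T\nabla^2f\,Ev,\ SN+NS\big)
 +\sum_i\Big[2q\rho_i^{\,q-1}\ell_i(p)\,(\psi_i,H_i)+w_i\mathcal K_ip\Big],\\
 r&=(Sg_1,0)+\tau\big(0,\ A'^TA+A^TA'\big)\\
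 &\qquad+\sum_i\Big[q\rho_i^{\,q-1}(\tr\Delta_i)(\psi_i,H_i)
 +w_i\big(\Delta_ib_i+\tfrac12(\tr\Delta_i)b_i,\ \Delta_i\big)\Big].
\end{align*}
Since $\ell_i(p)=\ip{(\psi_i,H_i)}p$, the operator $\mathcal H$ is self-adjoint. By
\eqref{eq:M}, the quantity
\[
 \Theta=\ip v{Nv}+\tr(SNS)+\sum_iw_i\mathcal N_i(p)
 =\ip v{Mv}+\tr\Big(S\Big(N+\sum_iw_iH_i\Big)S\Big)
\]
lies between $\frac14|p|^2$ and $\frac52|p|^2$. From \eqref{eq:GN} we have
$\mu N\preceq E^T\nabla^2f\,E\preceq LN$. Lemma~\ref{lem:single} and
$\frac{13}2q+7\le10q$ now give
\[
 8\delta|p|^2\le\frac\mu8\Theta\le\ip p{\mathcal Hp}\le\max\{L,10q\}\,\Theta
 \le\frac{|p|^2}\eta .
\]

It remains to bound $r$. Its first term has norm at most $2\delta|p|$. By
\eqref{eq:beta} and \eqref{eq:spread},
\[
 \|A'\|\lesssim\beta\tau^{-1}|v|,\qquad
 \|\Delta_i\|\lesssim\beta\kappa_i\tau^{-3/2}|v|.
\]
Also $|b_i|\le\sqrt2$ and $|(\psi_i,H_i)|\lesssim\rho_i$, by \eqref{eq:weights} and
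\eqref{eq:psi}. Using Proposition~\ref{prop:gap} and \eqref{eq:large}, the other
terms of $r$ have total norm
\[
 \lesssim\Big(\sqrt n\,\beta\tau^{-1/2}+qn\beta\tau^{-3/2}\sum_iw_i\kappa_i\Big)|v|
 \lesssim qn\beta\tau^{-1/2}|v|\le c\mu^2|v|.
\]
For small $c$ this total is at most $\delta|p|$.
\end{proof}

\begin{proposition}[one step]\label{prop:step}
Let $\tau\ge\tau_0$ and $\theta\ge0$, and let the state $(x,E)$ satisfy
$|g|\le\delta$. Then $(x^+,E^+)$ from Lemma~\ref{lem:sub} is a state. Its residual
for the same parameters has norm at most $\delta-2\eta\delta^2$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:approx} gives $|\hat g|\le1.01\delta$. For $t\in[0,1]$ let
\[
 x(t)=x-t\eta E\hat g_1,\qquad E(t)=E(I-t\eta\hat g_2).
\]
The matrix $E(t)$ is invertible, and $x(t)$ is strictly feasible by
Proposition~\ref{prop:feas}. Let $g(t)$ be the residual of this state. The velocity
of the curve is $p(t)=-\eta(I-t\eta\hat g_2)^{-1}\hat g$, where the matrix multiplies
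both components from the left. Its second component is symmetric, being a function
of $\hat g_2$. From $p(t)+\eta\hat g=t\eta\hat g_2\,p(t)$ and Lemma~\ref{lem:approx}
we obtain
\[
 |p(t)|\le1.02\,\eta\delta,\qquad |p(t)+\eta g|\le2.1\,\eta^2\delta^2 .
\]
Suppose that $|g(s)|\le2\delta$ for all $s\in[0,t]$. Lemma~\ref{lem:lin} then gives
\[
 |\dot g(s)+\eta\mathcal H(s)g|\le2.1\,\eta\delta^2+3.06\,\eta\delta^2\le6\eta\delta^2 .
\]
The self-adjoint operator $\eta\int_0^t\mathcal H(s)\,\mathrm ds$ has its spectrum in
$[8t\eta\delta,1]$. Therefore
\[
 |g(t)|\le\Big|\Big(I-\eta\int_0^t\mathcal H(s)\,\mathrm ds\Big)g\Big|+6t\eta\delta^2
 \le(1-8t\eta\delta)\delta+6t\eta\delta^2=\delta-2t\eta\delta^2 .
\]
By continuity $|g(t)|$ never reaches $2\delta$, so the estimate holds at $t=1$.
\end{proof}

The gain $2\eta\delta^2$ pays for the change of parameters. This yields the main
theorem.

\begin{theorem}[main convergence]\label{thm:main}
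There is an absolute constant $c>0$ with the following property. Let
Assumptions~\ref{ass:con} and~\ref{ass:pot} and the normalisation \eqref{eq:norm}
hold. Run \eqref{eq:scheme} with the choices \eqref{eq:par}--\eqref{eq:sched}.
\begin{enumerate}
\item For every $k\ge0$ the particles are affinely independent points of
$\mathcal S$, and
\[
 h_i(u_k^{(j)})\le\tfrac12h_i(\bar u_k)<0\qquad\text{for all }i,j .
\]
\item For every $k\ge k_0$ we have $\Phi(\bar u_k)-\Phi(u_*)\lesssim n/\tau_k$, and
\[
 \max\Big\{\Phi(\bar u_k)-\Phi(u_*),\ \max_j\lambda\|u_k^{(j)}-u_*\|_{C_0}^2\Big\}
 \le(1+\gamma)^{-(k-k_0)} .
\]
\end{enumerate}
In particular, both errors are at most $\varepsilon\in(0,\frac12]$ after
\[
 k_0+O\Big(\frac{L+\log(mJ)}{\mu^2}\,\sqrt J\,\log\frac1\varepsilon\Big)
\]
steps. If $G$ is affine and the constraints are affine or quadratic, the choice
$\mu=L=1$, $\beta=0$ gives a total, including $k_0$, of
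\[
 O\Big(\sqrt J\,\log(mJ)\,\log\frac{J\zeta}\varepsilon\Big)
\]
steps. The constants in $O(\cdot)$ are absolute.
\end{theorem}

\begin{proof}
We show by induction that the $k$-th ensemble is represented by a state $(x_k,E_k)$
whose residual for $(\tau_k,\theta_k)$ has norm at most $\delta$.

\emph{Initial state.} We have $x_0=0$ and $E_0=\sigma I$, so $\theta_0E_0^TE_0=I$. By
\eqref{eq:zeta}, $\|A\|_F\le\sigma\zeta$ and $\rho_i\le\sigma^2\zeta^2\le\frac14$. Thus
$\sum_iw_i\le m4^{-q}\le1$. Using $|(\psi_i,H_i)|\lesssim\rho_i$ and \eqref{eq:bounds},
we find $|g|\lesssim\tau_0\sigma\zeta=c\mu$. Hence $|g|\le\delta$ for small $c$.

\emph{Induction step.} By Lemma~\ref{lem:sub} and Propositions~\ref{prop:feas}
and~\ref{prop:step}, the next ensemble is represented by a state $(x,E)$ whose
residual for $(\tau,\theta)=(\tau_k,\theta_k)$ has norm at most $\delta-2\eta\delta^2$.
This state is central. By \eqref{eq:M},
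\begin{equation}\label{eq:drift}
 \|\theta E^TE\|_F+\|\tau A^TA\|_F\lesssim\sqrt n,\qquad
 |\theta E^Tx|\lesssim\sqrt\theta\,|x| .
\end{equation}
The residual is affine in $(\tau,\theta)$. We bound its change in the two phases.

Let $k<k_0$, so that $\tau=\tau_0$. The change is
$-(\gamma/\chi)(\theta E^Tx,\theta E^TE)$. Since $\min_\Omega f\le f(0)\le\tau_0$,
Proposition~\ref{prop:gap} gives $\theta|x|^2\le2f(x)\lesssim\tau_0=n\chi^2$. By
\eqref{eq:drift}, the change has norm $\lesssim\gamma\sqrt n$.

Let $k\ge k_0$. Then $\theta\le\sigma^{-2}e^{-\gamma k_0/\chi}\le\zeta^{-2}$, so
$\theta|x'|^2\le1$ for all $x'\in\Omega$ by \eqref{eq:bounds}. The change is
$\gamma(\tau A^TR(x),\tau A^TA)$. From \eqref{eq:g}, \eqref{eq:weights} and
\eqref{eq:drift},
\[
 |\tau A^TR(x)|\le|g_1|+|\theta E^Tx|+3\sqrt n\lesssim\sqrt n .
\]
Again the change has norm $\lesssim\gamma\sqrt n$.

As $\gamma\sqrt n=c\eta\mu^2$, in both phases the change is at most $2\eta\delta^2$
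for small $c$. This completes the induction. Part~1 now follows from
Proposition~\ref{prop:feas} and the invertibility of $E_k$.

\emph{Error bounds.} Let $k\ge k_0$, and let $x_*$ be the coordinates of $u_*$. By
Proposition~\ref{prop:gap} and $\theta_k|x_*|^2\le1$,
\[
 \tau_k\big(\Phi(x_k)-\Phi(x_*)\big)\le f(x_k)-f(x_*)+\tfrac12\lesssim n .
\]
The optimality of $x_*$ and \eqref{eq:GN} give
$\frac\mu2\|x_k-x_*\|_*^2\le\Phi(x_k)-\Phi(x_*)$. By \eqref{eq:spread},
$\|e_k^{(j)}\|_*^2\le2\alpha n/\tau_k$. Both errors in part~2 are therefore
\[
 \lesssim\frac n{\mu\tau_k}=\frac{(1+\gamma)^{-(k-k_0)}}{\mu\chi^2}
 \le c^2(1+\gamma)^{-(k-k_0)},
\]
which proves part~2 for small $c$.

We have imposed finitely many absolute upper bounds on $c$, and we now fix it. The
iteration counts follow from $\log(1+\gamma)\ge\gamma/2$ and \eqref{eq:par}. For
$\mu=L=1$ and $\beta=0$ we use in addition that $\chi=1/c$ and
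$\zeta/\sigma=n\zeta^2/c^3$.
\end{proof}

\begin{remark}
In the nonlinear case the start-up phase has length
\[
 k_0=O\Big(\mu^{-4}(1+q\sqrt J\beta)(L+q)\sqrt J\,\log(J\zeta\chi)\Big),
 \qquad q=O(\log(mJ)).
\]
The constant $\beta$ thus affects the start-up cost but not the rate. Neither $d$ nor
$K$ appears explicitly in any bound. No strict complementarity or linear independence
of the active constraints is assumed.
\end{remark}

\section{Examples}\label{sec:ex}

We indicate what the theorem gives for the two model problems of \cite{HW}.

\subsection{Source identification under a norm bound}

For the linear heat equation with one quadratic bound on the source, we have
$\mu=L=1$, $\beta=0$ and $m=1$. The cost is
$O(\sqrt J\log J\,\log(J\zeta/\varepsilon))$ steps, however fast the singular values
of the forward map decay and however small $\lambda$ is. For the sinusoidal
perturbation of this model in \cite{HW}, Remark~\ref{rem:ass} applies whenever
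$\lambda>0$ and the potential is strongly convex.

\subsection{Darcy flow under pointwise bounds}

Upper and lower bounds on a log-permeability give $m=2d$ constraints. For the values
$d=1024$ and $J=10$ of \cite{HW}, we get $\sqrt n=3$ and $q=16$. Suppose that
$\lambda>0$ and that $\Phi$ is strongly convex on the nine-dimensional set
$\Omega\cap\mathcal S$. As long as $\mu^{-1}$, $L$, $\beta$ and $\zeta$ stay bounded,
mesh refinement then affects the iteration count only through $q$. The bias is
$O(J/\tau)$, compared with the bound $2d/\tau$ for the unweighted barrier. Smooth
non-quadratic constraints, such as an upper bound on the average of $\exp(u)$, can
be added.

\section{Conclusion}\label{sec:end}

If the barrier acts on the spread of the ensemble and is weighted by that spread,
explicit EKI follows a central path with a geometrically growing penalty parameter.
All forward solves are feasible, the limit is the exact minimiser of
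\eqref{eq:problem}, and the number of constraints enters the iteration count only
through its logarithm.

Like the analysis in \cite{HW}, ours needs a convex potential and is confined to the
ensemble subspace. It assumes exact forward solves and exact arithmetic, and the
schedule uses a priori bounds for $\Phi$, $\mu$, $L$, $\beta$ and $\zeta$. The absolute
constants are conservative, and we have not tested the scheme numerically. Since
$|\hat g|$ can be computed from the ensemble, an adaptive schedule based on it is a
natural next step.

\appendix
\section{Proof of the multiplier and gap bounds}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We derive one inequality for an arbitrary comparison point $x'\in\Omega$ and then
apply it twice. Put
\begin{gather*}
 v=E^{-1}(x'-x),\qquad \vartheta=\|x'-x\|_*\le3,\qquad \pi_i=1-\ip{b_i}v,\\
 \Pi=\sum_i\nu_i\pi_i,\qquad Z=\sum_i\nu_i\ip v{Q_iv},\qquad
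 \Lambda=\sum_i\nu_i\kappa_i .
\end{gather*}

\emph{Step 1: the comparison inequality.} Convexity of $h_i$ gives
\begin{equation}\label{eq:pi}
 \pi_i\ge h_i(x')/h_i(x)\ge0 .
\end{equation}
Taylor's formula, \eqref{eq:beta} and $h_i(x')\le0$ give
$0\ge-\pi_i+\frac12\ip v{Q_iv}-\frac16\beta\vartheta^3\kappa_i$. Therefore
\begin{equation}\label{eq:Z}
 Z\le2\Pi+\tfrac13\beta\vartheta^3\Lambda .
\end{equation}
For $x''$ on the segment from $x$ to $x'$, \eqref{eq:beta} implies
\[
 |Av|\le|DR(x'')Ev|+\beta\vartheta\|Ev\|_*\le(1+\beta\vartheta)|DR(x'')Ev|.
\]
With $\omega=\mu(1+\beta\vartheta)^{-2}$, it follows from \eqref{eq:GN} that
\begin{equation}\label{eq:taylor}
 f(x')\ge f(x)+\ip{E^T\nabla f(x)}v+\tfrac\omega2\ip v{Nv}.
\end{equation}

Let $\tilde g=M^{-1}g_1$. By \eqref{eq:M}, $|\tilde g|\le8\delta\le\frac1{32}$ and
$\ip{\tilde g}{N\tilde g}\le80\delta^2\le\mu$. Inserting $g_1=M\tilde g$ into
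\eqref{eq:g}, we obtain
\begin{equation}\label{eq:grad}
 E^T\nabla f(x)=N\tilde g-\sum_iw_i(a_ib_i+Q_i\tilde b_i),
\end{equation}
where
\[
 a_i=|b_i|^2+\tfrac12\tr Q_i-\rho_i\ip{b_i}{\tilde g},\qquad
 \tilde b_i=b_i-\rho_i\tilde g .
\]
Since $\sqrt{\rho_i}\,|\tilde g|\le0.1$, we have $0.4\rho_i\le a_i\le1.1\rho_i$ and
$|\tilde b_i|\le1.1\sqrt{\rho_i}$. Using \eqref{eq:weights}, \eqref{eq:pi},
$\|Q_i\|\le\rho_i$ and the Cauchy--Schwarz inequality, we get
\begin{align*}
 \sum_iw_ia_i\ip{b_i}v&=\sum_iw_ia_i(1-\pi_i)\le1.4n-0.4\Pi,\\
 \sum_iw_i\ip{Q_i\tilde b_i}v&\le1.1\sum_i\nu_i\ip v{Q_iv}^{1/2}\le1.3\sqrt{nZ},\\
 -\ip{N\tilde g}v&\le\tfrac\omega4\ip v{Nv}+(1+\beta\vartheta)^2 .
\end{align*}
We insert \eqref{eq:grad} and these three bounds into \eqref{eq:taylor}. We then
apply \eqref{eq:Z} and absorb the term $\sqrt{n\Pi}$ by Young's inequality. The result is
\begin{equation}\label{eq:key}
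 f(x)-f(x')+\tfrac\omega4\ip v{Nv}+\tfrac15\Pi
 \lesssim n+\beta^2\vartheta^2+\sqrt{n\beta\vartheta^3\Lambda}.
\end{equation}

\emph{Step 2: the multipliers.} Take $x'=0$. Then $f(x')-f(x)\le\tau$, and
\eqref{eq:pi} gives $\kappa_i\le\pi_i$ and $\Lambda\le\Pi$. By \eqref{eq:large}, each of
$n$, $n\beta$ and $(1+\beta)^2/\mu$ is $\lesssim\tau$. Hence \eqref{eq:key} yields
$\omega\ip v{Nv}+\Pi\lesssim\tau+\sqrt{\tau\Pi}$. With \eqref{eq:Z} we conclude that
\[
 \Lambda\le\Pi\lesssim\tau,\qquad \ip v{Nv}\lesssim\tau/\omega\lesssim\tau^2,\qquad
 Z\lesssim(1+\beta)\tau\lesssim\tau^2 .
\]
Moreover $\ip{b_i}v^2\le\sqrt2\,|v|(1+\pi_i)$. By \eqref{eq:M},
\[
 \tfrac14|v|^2\le\ip v{Nv}+Z+\sum_i\nu_i\ip{b_i}v^2\lesssim\tau^2+\tau|v| .
\]
Thus $|v|\lesssim\tau$ and $\kappa_i\le\pi_i\le1+\sqrt2|v|\lesssim\tau$. Separating the
indices with $\rho_i\ge\frac12$ from the others, we obtain
\[
 \sum_iw_i\kappa_i\le2\Lambda+m2^{-q}\max_i\kappa_i\lesssim\tau .
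\]

\emph{Step 3: the gap.} Let $x'$ minimise $f$ over $\Omega$, and put
$\mathcal G=f(x)-f(x')$. The optimality of $x'$ and \eqref{eq:GN} give
$\vartheta^2\le2\mathcal G/(\mu\tau)$. The quantity $\Lambda$ does not depend on $x'$,
so $\Lambda\lesssim\tau$ by Step~2. Now \eqref{eq:key} gives
\[
 \mathcal G\lesssim n+\frac{\beta^2}{\mu\tau}\,\mathcal G
 +\Big(\frac{n\beta^2}{\mu^3\tau}\Big)^{1/4}n^{1/4}\mathcal G^{3/4}.
\]
By \eqref{eq:large}, $n\beta^2/(\mu^3\tau)\le c^2$. Hence
$\mathcal G\lesssim n+\sqrt c\,\mathcal G$, and so $\mathcal G\lesssim n$ for small $c$.
\end{proof}

\end{document}
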